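# A Short Proof of Strong Consistency for Online Parallel Estimation of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the online parallel algorithm of Yang, Zhang, Pesavento and Palomar is a strongly consistent estimator of a sparse signal. The proof is simpler than the original in three respects: i) probability enters only through the strong law of large numbers; ii) convergence follows from one scalar recursion, with no martingale, compactness or subgradient argument; and iii) higher moments, a monotone regularization gain and the reset step are not needed. Like the original proof, ours uses that the proximal weights are bounded. The original statement omits this hypothesis and is false without a condition of this kind. In a separate result we determine which unbounded weights are admissible.

## I. Introduction

Estimating a signal from linear measurements that arrive one after another is a basic task in sensor networks and cognitive radio. The classical tool is the recursive least-square (RLS) algorithm. When the signal is sparse, an $\ell_1$-norm is added to the least-square function, as in the LASSO [2]. The minimizer then has no closed form, and computing it anew for each sample is too expensive for online use.

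Angelosante, Bazerque and Giannakis [3] therefore update one element per sample. Yang, Zhang, Pesavento and Palomar [1] update all elements in parallel, with a closed-form stepsize. Their main result [1, Th. 4] is that the estimates converge to the true signal with probability 1.

The proof in [1] starts from a descent estimate quoted from earlier work, and it obtains boundedness of the iterates from a reset step. It then bounds the expected drift of the objective function and applies the quasi-martingale convergence theorem, as in [4]. Finally, it identifies the limit points through subgradient optimality conditions. A related online algorithm with smooth penalties is analyzed in [5] by almost supermartingales, under fourth-moment assumptions.

It is natural to look for a contraction instead. This is the usual approach in time-varying optimization [6], and a per-step contraction of the optimality gap for the algorithm of [5] appears in [7]. However, those results concern other updates. They do not directly cover the update of [1], which combines a nonsmooth best response, a line search on an upper bound, and a reset.

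We obtain a contraction from two known ideas. The first is that a parallel step damped by $1/K$ is the average of $K$ single-element steps, which is classical for parallel subspace correction [8], [9]. The second is to bound this average by comparison with a short move toward the optimum. It is used for randomized coordinate descent by Richtárik and Takáč [10, Lemmas 2 and 5], following Nesterov, and theirs is the closest earlier argument. Our contributions are the following:

1) We apply these ideas to the mean-square error itself and treat the sampling error and the $\ell_1$-norm together as one small relative perturbation. This gives a self-contained proof of strong consistency that removes two assumptions of [1].

2) We correct the statement of [1, Th. 4]. Its proof tacitly uses an upper bound on the proximal weights, and we give a counterexample to the statement as printed.

3) So that no valid case is lost, we give a necessary and sufficient growth condition for deterministic weights. This supplement is not needed for the main proof.

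Section II sets up the model, and Section III presents the algorithm and the main theorem. Section IV treats unbounded weights and other extensions, and Section V concludes.

*Notation:* The vector $(z,\mathbf x_{-k})$ is $\mathbf x$ with its $k$-th element replaced by $z$, and $\mathbf u_k$ is the $k$-th unit vector. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\mathcal S_a(b)\triangleq\max(b-a,0)-\max(-b-a,0)$ for soft-thresholding. Numbered items of [1] refer to its arXiv version.

## II. System Model and Problem Formulation

An unknown deterministic vector $\mathbf x^\star\in\mathbb R^K$ is observed through

$$y_n=\mathbf g_n^T\mathbf x^\star+v_n,\qquad n=1,\dots,N.\tag{1}$$

As in [1], an independent copy $\{\mathbf g_n^{(t)},y_n^{(t)}\}_{n=1}^N$ of these data arrives at each time $t=1,2,\dots$, and we assume:

- **(A1)** $\mathbf g_n$ has a finite, positive definite covariance matrix;
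- **(A2)** $v_n$ has zero mean and finite variance, and is uncorrelated with $\mathbf g_n$;
- **(A3)** the regularization gains satisfy $\mu^{(t)}>0$ and $\mu^{(t)}\to0$.

The data up to time $t$ are summarized by

$$\mathbf G^{(t)}\triangleq\frac1t\sum_{\tau=1}^t\sum_{n=1}^N\mathbf g_n^{(\tau)}(\mathbf g_n^{(\tau)})^T,\qquad \mathbf b^{(t)}\triangleq\frac1t\sum_{\tau=1}^t\sum_{n=1}^Ny_n^{(\tau)}\mathbf g_n^{(\tau)},$$

and the objective function at time $t$ is

$$L^{(t)}(\mathbf x)\triangleq f^{(t)}(\mathbf x)+\mu^{(t)}\|\mathbf x\|_1,\qquad f^{(t)}(\mathbf x)\triangleq\tfrac12\mathbf x^T\mathbf G^{(t)}\mathbf x-(\mathbf b^{(t)})^T\mathbf x.\tag{2}$$

Let $\mathbf G\triangleq\sum_n\mathbb E[\mathbf g_n\mathbf g_n^T]$, $\mathbf b\triangleq\sum_n\mathbb E[y_n\mathbf g_n]$ and $f(\mathbf x)\triangleq\frac12\mathbf x^T\mathbf G\mathbf x-\mathbf b^T\mathbf x$. By (A1) and (A2), $\mathbf G\succ\mathbf 0$ and $\mathbf b=\mathbf G\mathbf x^\star$. We measure the estimation error by

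$$V(\mathbf x)\triangleq f(\mathbf x)-f(\mathbf x^\star)=\tfrac12(\mathbf x-\mathbf x^\star)^T\mathbf G(\mathbf x-\mathbf x^\star).\tag{3}$$

The following lemma is the only probabilistic step of the main proof.

**Lemma 1.** *Under (A1)–(A3), with probability 1 there is a nonnegative sequence $\epsilon^{(t)}\to0$ such that*

$$\bigl|L^{(t)}(\mathbf x)-f(\mathbf x)\bigr|\le\epsilon^{(t)}\bigl(1+V(\mathbf x)\bigr)\qquad\text{for all }\mathbf x\text{ and }t.\tag{4}$$

*Proof:* The left side is at most

$$\tfrac12\|\mathbf G^{(t)}-\mathbf G\|_2\|\mathbf x\|_2^2+\|\mathbf b^{(t)}-\mathbf b\|_2\|\mathbf x\|_2+\mu^{(t)}\|\mathbf x\|_1 .$$

Since $\mathbf G\succ\mathbf 0$, each of $\|\mathbf x\|_2^2$, $\|\mathbf x\|_2$ and $\|\mathbf x\|_1$ is at most a constant times $1+V(\mathbf x)$. Their coefficients tend to 0 with probability 1, by (A3) and the strong law of large numbers for i.i.d. integrable variables. ∎

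## III. The Online Parallel Algorithm

The algorithm of [1] starts at $\mathbf x^{(1)}=\mathbf 0$. It uses proximal weights $c_k^{(t)}\ge0$ with $G_{kk}^{(t)}+c_k^{(t)}>0$, and it computes $\mathbf x^{(t+1)}$ from $\mathbf x^{(t)}$ in three steps.

**Step 1 (Update Direction):** For every $k$, compute the best response

$$\hat x_k^{(t)}\triangleq\arg\min_{z}\Bigl\{L^{(t)}(z,\mathbf x_{-k}^{(t)})+\tfrac12c_k^{(t)}(z-x_k^{(t)})^2\Bigr\}.\tag{5}$$

In closed form,

$$\hat x_k^{(t)}=\frac{\mathcal S_{\mu^{(t)}}\bigl(b_k^{(t)}-\sum_{j\ne k}G_{kj}^{(t)}x_j^{(t)}+c_k^{(t)}x_k^{(t)}\bigr)}{G_{kk}^{(t)}+c_k^{(t)}}.\tag{6}$$

**Step 2 (Stepsize):** Put $\tilde{\mathbf x}^{(t)}(\gamma)\triangleq(1-\gamma)\mathbf x^{(t)}+\gamma\hat{\mathbf x}^{(t)}$, and let $\gamma^{(t)}$ minimize

$$U^{(t)}(\gamma)\triangleq f^{(t)}(\tilde{\mathbf x}^{(t)}(\gamma))+\mu^{(t)}\bigl((1-\gamma)\|\mathbf x^{(t)}\|_1+\gamma\|\hat{\mathbf x}^{(t)}\|_1\bigr)\tag{7}$$

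over $[0,1]$. Up to an additive constant, this is the quadratic function minimized in [1, (15)].

**Step 3 (Dynamic Reset):** Set $\mathbf x^{(t+1)}=\tilde{\mathbf x}^{(t)}(\gamma^{(t)})$ if $L^{(t)}$ is at most $L^{(t)}(\mathbf 0)=0$ at this point. Otherwise reset to $\mathbf x^{(t+1)}=\mathbf 0$.

The parallel update is at least as good as the average single-element update.

**Proposition 2 (Averaging).** *For every $t$,*

$$L^{(t)}(\mathbf x^{(t+1)})\le\frac1K\sum_{k=1}^KL^{(t)}(\hat x_k^{(t)},\mathbf x_{-k}^{(t)}).\tag{8}$$

*Proof:* Step 3, the triangle inequality and Step 2 give, in this order,

$$L^{(t)}(\mathbf x^{(t+1)})\le L^{(t)}(\tilde{\mathbf x}^{(t)}(\gamma^{(t)}))\le U^{(t)}(\gamma^{(t)})\le U^{(t)}(1/K).$$

The $K$ points $(\hat x_k^{(t)},\mathbf x_{-k}^{(t)})$ have average $\tilde{\mathbf x}^{(t)}(1/K)$. Their $\ell_1$-norms have average $(1-\frac1K)\|\mathbf x^{(t)}\|_1+\frac1K\|\hat{\mathbf x}^{(t)}\|_1$. Since $f^{(t)}$ is convex, $U^{(t)}(1/K)$ is at most the right side of (8). ∎

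**Theorem 3 (Strong Consistency).** *Suppose that (A1)–(A3) hold and that $\sup_{k,t}c_k^{(t)}<\infty$ with probability 1. Then $\mathbf x^{(t)}\to\mathbf x^\star$ with probability 1.*

*Proof:* The proof is given in Appendix A. ∎

Besides (A1)–(A3), the statement in [1] assumes:

- **(A4)** $\mathbf g_n$ and $v_n$ have finite moments;
- **(A5)** $G_{kk}^{(t)}+c_k^{(t)}$ is bounded below by a positive constant;
- **(A6)** $\mu^{(t)}$ is nonincreasing.

We comment on the differences.

i) Theorem 3 needs neither (A4) nor (A6). Of (A5), it keeps only the positivity that makes (6) well defined.

ii) The upper bound on the weights is not listed in [1], but it is used there. Part 3 of that proof passes to the limit in the optimality condition of (5). It drops the term $c_k^{(t)}(\hat x_k^{(t)}-x_k^{(t)})$, having shown only that $\hat{\mathbf x}^{(t)}-\mathbf x^{(t)}\to\mathbf 0$. The choices recommended in [1], a small constant or zero, are bounded.

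## IV. Extensions

### A. Unbounded proximal weights

Assumptions (A1)–(A6) alone do not imply consistency. Let $N=1$, $v_1=0$, $\mu^{(t)}=1/t$ and $\mathbf x^\star=(1,\dots,1)^T$, and let $\mathbf g_1$ be uniform on $\{\pm\mathbf u_1,\dots,\pm\mathbf u_K\}$. Take any deterministic positive weights. Then (A1)–(A4) and (A6) hold, and (A5) holds on almost every sample path.

Here $\mathbf G^{(t)}$ is diagonal, and $b_k^{(t)}=G_{kk}^{(t)}\in[0,1]$. If $0\le x_k^{(t)}\le1$, then (6) shows that $\hat x_k^{(t)}$ lies in the interval

$$\Bigl[0,\ \frac{1+c_k^{(t)}x_k^{(t)}}{1+c_k^{(t)}}\Bigr]\subseteq[0,1].$$

This interval also contains $0$ and $x_k^{(t)}$, so it contains $x_k^{(t+1)}$. By induction,

$$1-x_k^{(t+1)}\ge\prod_{\tau=1}^t\Bigl(1-\frac1{1+c_k^{(\tau)}}\Bigr).\tag{9}$$

For $K=1$ and $c_1^{(t)}=t(t+2)$, (A5) holds with constant 1, and the product decreases to $1/2$. The estimate never exceeds $1/2$, although the signal equals 1. Hence [1, Th. 4] is false as printed.

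In general, the product in (9) has a positive limit unless

$$\sum_{t=1}^\infty\frac1{1+c_k^{(t)}}=\infty.\tag{10}$$

This is the only obstruction.

**Proposition 4.** *Suppose that (A1)–(A6) hold and that each $c_k^{(t)}$ is determined by the samples up to time $t$. If (10) holds for every $k$ with probability 1, then $\mathbf x^{(t)}\to\mathbf x^\star$ with probability 1.*

*Proof:* The proof is given in Appendix B. ∎

For deterministic positive weights, the conclusion of [1, Th. 4] therefore holds for all models if and only if (10) holds for every $k$.

### B. Other stepsizes, regularizers and data

The proof of Theorem 3 uses only (4), (5) and (8), so it applies unchanged in the following cases.

1) The reset is omitted, the initial point is arbitrary, or Step 2 is replaced by exact line search or by $\gamma^{(t)}=1/K$.

2) The regularizer is $\mu^{(t)}\sum_kw_k^{(t)}|x_k|$ with arbitrary $w_k^{(t)}\in[0,1]$. This includes the time- and norm-weighted regularizer of [1], [3].

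3) The signal is nonnegative and (5) is restricted to $z\ge0$. The comparison points in Appendix A are then nonnegative as well.

4) The data are dependent, but $\mathbf G^{(t)}\to\mathbf G\succ\mathbf 0$ and $\mathbf b^{(t)}\to\mathbf G\mathbf x^\star$ with probability 1.

## V. Concluding Remarks

We have proved the strong consistency of the online parallel algorithm from an averaging inequality and the strong law of large numbers. Each update shrinks the error $V$ by a fixed factor, up to a perturbation that tends to zero. This perturbation need not be summable, which is why the main proof needs no martingale theory, higher moments or monotone gain. We have also identified the condition on the proximal weights that the original statement lacks.

## Appendix A: Proof of Theorem 3

Fix a sample path on which (4) holds and the weights are bounded. Choose $\theta\in(0,1]$ such that

$$\theta\,(G_{kk}+c_k^{(t)})\le\lambda_{\min}(\mathbf G)\qquad\text{for all }k\text{ and }t.$$

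We first compare the best responses with short moves toward $\mathbf x^\star$, and then derive a recursion for $V$.

**Part 1)** Fix $t$, and write $\mathbf e\triangleq\mathbf x^{(t)}-\mathbf x^\star$ and $\mathbf z_k\triangleq\mathbf x^{(t)}-\theta e_k\mathbf u_k$. The point $\mathbf z_k$ differs from $\mathbf x^{(t)}$ only in element $k$, so it is a candidate in (5). Hence (8) gives

$$L^{(t)}(\mathbf x^{(t+1)})\le\frac1K\sum_{k=1}^K\Bigl(L^{(t)}(\mathbf z_k)+\tfrac12c_k^{(t)}\theta^2e_k^2\Bigr).\tag{11}$$

With $V$ in place of $L^{(t)}$, the right side can be expanded using (3):

$$\begin{aligned}\frac1K\sum_{k=1}^K\Bigl(V(\mathbf z_k)+\tfrac12c_k^{(t)}\theta^2e_k^2\Bigr)&=V(\mathbf x^{(t)})-\frac\theta K\mathbf e^T\mathbf G\mathbf e+\frac{\theta^2}{2K}\sum_{k=1}^K(G_{kk}+c_k^{(t)})e_k^2\\&\le\Bigl(1-\frac\theta K\Bigr)V(\mathbf x^{(t)}).\end{aligned}\tag{12}$$

The inequality holds because $\theta\sum_k(G_{kk}+c_k^{(t)})e_k^2\le\mathbf e^T\mathbf G\mathbf e=2V(\mathbf x^{(t)})$.

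**Part 2)** Subtract $f(\mathbf x^\star)$ from both sides of (11), apply (4) to each side, and use (12). This gives

$$(1-\epsilon^{(t)})\,V(\mathbf x^{(t+1)})\le(1+\epsilon^{(t)})\Bigl(1-\frac\theta K\Bigr)V(\mathbf x^{(t)})+2\epsilon^{(t)}.$$

With $q\triangleq1-\theta/(2K)<1$, it follows that for all large $t$,

$$V(\mathbf x^{(t+1)})\le q\,V(\mathbf x^{(t)})+3\epsilon^{(t)}.$$

Iterating from any large time $T$ yields $\limsup_tV(\mathbf x^{(t)})\le\frac3{1-q}\sup_{t\ge T}\epsilon^{(t)}$. Letting $T\to\infty$ gives $V(\mathbf x^{(t)})\to0$. Since $\mathbf G\succ\mathbf 0$, we conclude that $\mathbf x^{(t)}\to\mathbf x^\star$. ∎

## Appendix B: Proof of Proposition 4

This appendix is needed only for unbounded weights. Its first part is a shortened form of the martingale argument of [1], [4]. Write $\mathbf d^{(t)}\triangleq\hat{\mathbf x}^{(t)}-\mathbf x^{(t)}$ and $D_k^{(t)}\triangleq G_{kk}^{(t)}+c_k^{(t)}$. All limits below hold with probability 1.

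**Part 1)** We show that $V(\mathbf x^{(t)})$ converges. Step 3 ensures $L^{(t)}(\mathbf x^{(t+1)})\le0$, so $\{\mathbf x^{(t)}\}$ is bounded by (4).

The function minimized in (5) is $D_k^{(t)}$-strongly convex, so

$$L^{(t)}(\hat x_k^{(t)},\mathbf x_{-k}^{(t)})\le L^{(t)}(\mathbf x^{(t)})-\tfrac12D_k^{(t)}(d_k^{(t)})^2.$$

By (8) and (A6), for $t\ge2$,

$$L^{(t)}(\mathbf x^{(t+1)})\le L^{(t-1)}(\mathbf x^{(t)})+\delta^{(t)}-\frac1{2K}\sum_{k=1}^KD_k^{(t)}(d_k^{(t)})^2,\tag{13}$$

where $\delta^{(t)}\triangleq(f^{(t)}-f^{(t-1)})(\mathbf x^{(t)})$.

The function $l^{(t)}\triangleq tf^{(t)}-(t-1)f^{(t-1)}$ is a quadratic that depends only on the sample at time $t$ and has mean $f$. By (A4), its coefficients have finite variance. We have

$$\delta^{(t)}=\tfrac1t(l^{(t)}-f)(\mathbf x^{(t)})+\tfrac1t(f-f^{(t-1)})(\mathbf x^{(t)}).$$

Fix an integer $R$, and multiply both terms by the indicator of $\|\mathbf x^{(t)}\|_2\le R$.

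- Since $\mathbf x^{(t)}$ depends only on earlier samples, the first terms are martingale differences with second moments $O(t^{-2})$. Their sum converges, because an $L^2$-bounded martingale converges with probability 1 [11, Ch. 4].
- The coefficients of $f-f^{(t-1)}$ have mean zero and variance $O(1/t)$. The second terms therefore have expected absolute value $O(t^{-3/2})$, and their sum converges absolutely.

As $R$ is arbitrary and $\{\mathbf x^{(t)}\}$ is bounded, $\sum_t\delta^{(t)}$ converges. By (13), the bounded sequence $L^{(t)}(\mathbf x^{(t+1)})-\sum_{\tau=2}^t\delta^{(\tau)}$ is nonincreasing, so it converges too. Using (4) and summing (13), we obtain a number $\ell$ such that

$$V(\mathbf x^{(t)})\to\ell,\qquad\sum_tD_k^{(t)}(d_k^{(t)})^2<\infty\quad\text{for all }k.\tag{14}$$

**Part 2)** We show that $\ell=0$. Let $\mathbf z$ be a limit point of $\{\mathbf x^{(t)}\}$, and choose $\mathbf z=\mathbf 0$ if there are infinitely many resets. Then $V(\mathbf z)=\ell$, and every sufficiently late reset lands on $\mathbf z$. Put

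$$\mathbf w\triangleq\nabla f(\mathbf z),\qquad S\triangleq\{k:w_k\ne0\},\qquad Q(\mathbf x)\triangleq\tfrac12(\mathbf x-\mathbf z)^T\mathbf G(\mathbf x-\mathbf z),$$

and suppose that $S$ is nonempty.

The optimality condition of (5) gives $D_k^{(t)}|d_k^{(t)}|\ge|\nabla_kf^{(t)}(\mathbf x^{(t)})|-\mu^{(t)}$. Moreover, $\nabla f^{(t)}\to\nabla f$ uniformly on bounded sets. Hence there are $\eta,\rho>0$ and $t_0$ such that

$$D_k^{(t)}|d_k^{(t)}|\ge\eta\qquad\text{for }k\in S,\ \ t\in\mathcal T\triangleq\{t\ge t_0:Q(\mathbf x^{(t)})\le\rho\}.\tag{15}$$

By (14) and (15), $\sum_{t\in\mathcal T}|d_k^{(t)}|<\infty$ for $k\in S$.

Suppose that $T$ is large and that $T,T+1,\dots,t$ all belong to $\mathcal T$. At each such time $\tau$, the algorithm either lands on $\mathbf z$ or moves element $k$ by at most $|d_k^{(\tau)}|$. The identity $Q(\mathbf x)=V(\mathbf x)-\ell-\mathbf w^T(\mathbf x-\mathbf z)$ then gives

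$$Q(\mathbf x^{(t+1)})\le\sup_{\tau\ge T}|V(\mathbf x^{(\tau)})-\ell|+\sum_{k\in S}|w_k|\Bigl(|x_k^{(T)}-z_k|+\sum_{\tau\in\mathcal T,\,\tau\ge T}|d_k^{(\tau)}|\Bigr).$$

The right side does not depend on $t$. It tends to 0 as $T\to\infty$ along a subsequence with $\mathbf x^{(T)}\to\mathbf z$. Fix a large $T\in\mathcal T$ for which it is at most $\rho$. By induction, every $t\ge T$ belongs to $\mathcal T$, and (15) gives

$$\sum_{t\ge T}\frac{\eta}{D_k^{(t)}}\le\sum_{t\in\mathcal T}|d_k^{(t)}|<\infty\qquad\text{for }k\in S.$$

Since $G_{kk}^{(t)}$ is bounded, this contradicts (10). Therefore $\mathbf w=\mathbf 0$, so $\mathbf z=\mathbf x^\star$ and $\ell=0$. By (14), $\mathbf x^{(t)}\to\mathbf x^\star$. ∎
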